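# A Risk Bound for Leave-One-Out Rules and the Sharp Constants of PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of VC dimension $d$ can be learned to error $\epsilon$ with confidence $1-\delta$ from $\Theta((d+\ln(1/\delta))/\epsilon)$ examples, but the known upper and lower bounds are far apart in their constants. We determine the constants. Let $\Phi_d(L)$ be the root $x\ge d$ of $x-d-d\ln(x/d)=L$. The worst-case sample complexity of realizable PAC learning, with randomized learners allowed, is $(1+o(1))\,\Phi_d(\ln(1/\delta))/\epsilon$ whenever $\delta\le1/2$, $\epsilon\to0$ and $d+\ln(1/\delta)\to\infty$, at any relative speed. In particular, the best constant in front of $(d+\ln(1/\delta))/\epsilon$ is asymptotically $e/(e-1)$. The upper bound holds at every sample size $n$ and gives a classifier with error at most $(d+\sqrt{2d\ln(2/\delta)}+\ln(2/\delta))/n$. It comes from a deletion procedure that applies to any rule with few leave-one-out errors, so it also covers multiclass problems, partial concept classes and support vector machines.

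**Keywords:** PAC learning, sample complexity, sharp constants, leave-one-out, one-inclusion graph

## 1 Introduction

A learning rule trained on correctly labelled examples can be judged by two quantities:

(i) its *leave-one-out count* $K$, the number of training examples that it misclassifies when each is withheld in turn;

(ii) its *risk* $V$, the probability that its output misclassifies a new example.

The count can often be bounded for all training sets at once, as in the following two cases.

**Example 1 (One-inclusion graph rule).** Let $\mathcal H$ be a class of binary functions of VC dimension $d$. Haussler et al. (1994) construct a rule whose leave-one-out count is at most $d$ on every finite set labelled by a member of $\mathcal H$. ⋆

**Example 2 (Hard-margin SVM).** Suppose that the instances have norm at most $R$ and are separated with margin $\gamma$ by a hyperplane through the origin. The maximum-margin rule then has count at most $R^2/\gamma^2$ (see Section 3.2). ⋆

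By exchangeability, a bound $K\le d$ gives expected risk at most $d/(n+1)$ after $n$ examples. The PAC model of Valiant (1984) asks instead for small risk with high probability. The sample complexity of $\mathcal H$ is the least $n$ for which some learner satisfies $\mathbb P\{V>\epsilon\}\le\delta$, for every distribution of the instances and every target in $\mathcal H$. The learner may use internal randomness, which is included in $\mathbb P$. Its output is an ordinary binary classifier, not necessarily in $\mathcal H$.

We write $M(d,\epsilon,\delta)$ for the supremum of the sample complexity over classes of VC dimension $d\ge1$. Domains are countable until Section 3.2, where this restriction is lifted. The order of magnitude of $M$ is known, and our purpose is to find its asymptotic value. The answer involves the function

$$
\Phi_d(L):=\text{the root }x\ge d\text{ of }\quad x-d-d\ln\frac xd=L,\qquad d>0,\ L\ge0. \tag{1}
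$$

### 1.1 Earlier results on which this paper rests

The classical lower bounds on $M$, for small $\epsilon$ and $\delta$, are $(d-1)/(32\epsilon)$ (Ehrenfeucht et al., 1989) and about $\ln(1/\delta)/\epsilon$ (Blumer et al., 1989). Shawe-Taylor et al. (1993) matched the coefficient of $\ln(1/\delta)$ in an upper bound whose other term has order $d\ln(1/\epsilon)/\epsilon$. Hanneke (2016) removed the factor $\ln(1/\epsilon)$ and so settled the order of $M$, with leading constant 1800. Bagging attains the same order (Larsen, 2023).

For the *expected* risk the constant is known: Li et al. (2001) showed that the bound $d/(n+1)$ from Example 1 is asymptotically tight. However, Aden-Ali et al. (2023a) exhibited one-inclusion rules whose tails are no better than Markov's inequality gives. Aden-Ali et al. (2023b) repaired this by a majority vote over prefixes of the sample and obtained

$$
V\le 9.64\,\frac{d+\ln(2/\delta)}n \tag{2}
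$$

with probability $1-\delta$. This is the best explicit bound of optimal order that we know for general VC classes. Its proof combines a forward martingale, as in the online-to-batch conversion of Littlestone (1989), with a backward one (see also Wu et al., 2023). We also use a forward martingale along nested training sets.

Sharper results exist for rules with more structure. For convex programs in $d$ variables with $n$ sampled constraints, Campi and Garatti (2008) proved $\mathbb P\{V>\epsilon\}\le\mathbb P\{\mathrm{Bin}(n,\epsilon)\le d-1\}$. Campi and Garatti (2021) bound the risk of relaxed convex programs by $k/n$ plus a margin, where $k$ is an observed count of examples. Our Theorem 1 takes this form too. Related bounds hold for stable compression schemes (Bousquet et al., 2020; Garatti and Campi, 2026). All these results require that discarding the uncounted examples leaves the output unchanged. One-inclusion rules need not have this property, and Hanneke and Shaeiri (2026) announce a refutation of the stable sample compression conjecture.

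### 1.2 What is new in this paper

**(a)** Section 2 gives a procedure that turns any rule with count at most $d$ into a learner with

$$
V\le\frac{\Phi_d(\ln(2/\delta))}n\le\frac{d+\sqrt{2d\ln(2/\delta)}+\ln(2/\delta)}n
$$

with probability $1-\delta$. No stability is assumed. A version that knows neither $d$ nor $\delta$ satisfies (2) with $e/(e-1)\approx1.582$ in place of 9.64.

**(b)** Section 2.1 gives a matching lower bound, so that $M\sim\Phi_d(\ln(1/\delta))/\epsilon$ as $\epsilon\to0$ and $d+\ln(1/\delta)\to\infty$. It follows that the constant $e/(e-1)$ cannot be lowered and that the square-root term is necessary.

**(c)** Section 3 extends the upper bound to multiclass learning, partial concept classes, uncountable domains and large-margin classification.

## 2 Risk Assessment for Rules with Few Leave-One-Out Errors

We begin with two assumptions. The first fixes the setting and allows any bounded loss. The second expresses that the count is small.

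**Assumption 1 (setting).** The domain $\mathcal X$ is countable. The points $x_1,\dots,x_n$ are i.i.d. from a distribution $P$ and are labelled by an unknown function $f:\mathcal X\to\mathcal Y$. The loss $c:\mathcal Y\times\mathcal Y\to[0,1]$ satisfies $c(y,y)=0$. The risk of a predictor $h$ is $V(h)=\sum_xP(x)\,c(h(x),f(x))$. ⋆

A *base rule* $A$ maps each finite set of labelled examples to a predictor. Since the labels are determined by the points, we identify such a set with a finite $D\subseteq\mathcal X$ and put

$$
\ell(D,x):=c\big(A(D)(x),f(x)\big),\qquad K(D):=\sum_{x\in D}\ell(D\setminus\{x\},x).
$$

**Assumption 2 (leave-one-out bound).** For a given $d>0$, with probability one, $K(D)\le d$ for every $D\subseteq\{x_1,\dots,x_n\}$. ⋆

The *deletion procedure* has one parameter $T>0$ and three steps.

1. Draw $N$ from the Poisson distribution of mean $n$, conditioned on $N\le n$. Let $D_0$ be the set of distinct points among $x_1,\dots,x_N$.
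2. Run the right-continuous Markov chain $(D_t)_{0\le t\le T}$ in which each point $x$ of the current set $D$ is deleted at rate $1-\ell(D\setminus\{x\},x)$.
3. For each $x\notin D_0$, draw an independent time $u(x)\in[0,T]$ with density $e^{-t}/(1-e^{-T})$. Return the predictor
$$
\hat h(x):=\begin{cases}\text{the observed label of }x,&x\in D_0,\\ A(D_{u(x)})(x),&x\notin D_0.\end{cases}
$$

In classification, a point can thus be deleted only while the remaining points predict it correctly. Define the average count along the trajectory,

$$
k^*:=\frac1T\int_0^TK(D_t)\,dt .
$$

**Theorem 1.** *Under Assumption 1, for every base rule, every $n\ge1$ and every $T>0$,*

$$
\mathbb E\exp\big\{(1-e^{-T})\,n\,V(\hat h)-Tk^*\big\}\le2. \tag{3}
$$

*Consequently, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
V(\hat h)\le\frac{Tk^*+\ln(2/\delta)}{(1-e^{-T})\,n}. \tag{4}
$$

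**Proof.** See Appendix A. ∎

To choose $T$, note that for $x\ge d$ the left-hand side of the equation in (1) is increasing in $x$ and equals $\sup_{T>0}[(1-e^{-T})x-Td]$. Therefore

$$
\Phi_d(L)=\inf_{T>0}\frac{Td+L}{1-e^{-T}}, \tag{5}
$$

and for $L>0$ the infimum is attained at $T=\ln(\Phi_d(L)/d)$. In particular, $\Phi_d$ is concave. We also have

$$
\Phi_d(L)=d\,\Phi_1(L/d),\qquad d+L\le\Phi_d(L)\le d+\sqrt{2dL}+L. \tag{6}
$$

The last inequality follows from $\ln(1+a+a^2/2)\le a$ with $a=\sqrt{2L/d}$. Since Assumption 2 gives $k^*\le d$, Theorem 1 has the following consequence.

**Corollary 2.** *Under Assumptions 1 and 2, the choice $T=1$ gives, for every $\delta\in(0,1)$ and with probability at least $1-\delta$,*

$$
V(\hat h)\le\frac e{e-1}\cdot\frac{d+\ln(2/\delta)}n. \tag{7}
$$

*The choice $T=\ln\big(\Phi_d(\ln(2/\delta))/d\big)$ gives, with probability at least $1-\delta$,*

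$$
V(\hat h)\le\frac{\Phi_d(\ln(2/\delta))}n. \tag{8}
$$

The mechanism is easiest to see in classification. Read backwards in time, the chain is an online learner that predicts about $(1-e^{-T})n$ examples without a mistake. For a uniformly random order, such a run would be strong evidence of low risk. The order is not uniform, but its likelihood ratio against uniform deletion is exactly $e^{Tk^*}$. Step 3 then merges the predictors into one without the factor two that a vote would cost. It matters here that the chain acts on *distinct* points: under uniform deletion, the law of a point's deletion time then does not depend on its unknown mass.

**Remark 1 (cost).** To simulate the chain, give each point a Poisson clock of rate one. When the clock of $x$ rings, delete $x$ with probability $1-\ell(D\setminus\{x\},x)$. This takes at most $nT$ calls to $A$ on average. A prediction takes one call, and $u(x)$ can be drawn and stored when $x$ is first queried. ⋆

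**Remark 2 (deterministic learners).** In classification, let $\bar h(x)$ be a most probable value of $\hat h(x)$ given the sample. Then $V(\bar h)\le2\,\mathbb E[V(\hat h)\mid x_1,\dots,x_n]$. By Jensen's inequality in (3), the deterministic learner $\bar h$ satisfies (7) and (8) with the right-hand sides doubled. This replaces 9.64 in (2) by 3.17. ⋆

### 2.1 Lower bound, asymptotic results, and discussion

One class for each $d$ is enough to show that (8) is sharp. Its domain consists of a point $\ast$ and all pairs $(j,v)$, where $j\in\{1,\dots,d\}$ and $v$ is a nonempty finite word over the positive integers. For finite, possibly empty, words $w=(w_1,\dots,w_d)$, let $f_w(\ast)=0$, and let $f_w(j,v)=1$ exactly when $v$ is a prefix of $w_j$. Call this class $\mathcal T_d$. Each concept marks one path from the root in each of $d$ trees. Classes of paths were used by Li et al. (2001) to bound the expected risk from below.

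Two points of the same tree cannot be shattered, while the points $(j,1)$, $j\le d$, can. Hence $\mathcal T_d$ has VC dimension $d$.

**Theorem 3.** *For every integer $s\ge2$ there is $\epsilon_s>0$ with the following property. For all $d\ge1$ and $\epsilon\le\epsilon_s$ there is a distribution $P$ such that every learner using $n\le sd/\epsilon$ examples, even one that knows $P$, satisfies*

$$
\mathbb P\{V>\epsilon\}\ \ge\ \Big(1-\frac1s\Big)\,\mathbb P\Big\{\mathrm{Bin}\Big(n,\frac{s+1}{s-1}\,\epsilon\Big)\le\Big(1-\frac1s\Big)d\Big\} \tag{9}
$$

*for some target in $\mathcal T_d$.*

**Proof.** See Appendix B. ∎

We can now state the main result. Let $q_d(\delta)$ be the upper $\delta$-quantile of the Gamma distribution with shape $d$ and scale one. Equivalently, $\mathbb P\{\mathrm{Poisson}(q_d(\delta))\le d-1\}=\delta$.

**Theorem 4 (Sample complexity of PAC learning).** *Write $L=\ln(1/\delta)$.*

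*(i) For all $d\ge1$ and $\epsilon,\delta\in(0,1)$,*
$$
M(d,\epsilon,\delta)\le\big\lceil\Phi_d(L+\ln2)/\epsilon\big\rceil .
$$

*(ii) For fixed $d$ and $\delta$,*
$$
\liminf_{\epsilon\to0}\ \epsilon\,M(d,\epsilon,\delta)\ge q_d(\delta).
$$
*Moreover, $q_d(\delta)\ge\Phi_d\big(L-\ln(7L+7)\big)$ whenever $L\ge\ln(7L+7)$.*

*(iii) Along every sequence of parameters with $\delta\le1/2$, $\epsilon\to0$ and $d+L\to\infty$,*
$$
\frac{\epsilon\,M(d,\epsilon,\delta)}{\Phi_d(L)}\longrightarrow1 .
$$

**Proof.** See Appendix C. ∎

Dimension and confidence therefore do not contribute additively. For $L=(e-2)d$ we have $\Phi_d(L)=ed=\frac e{e-1}(d+L)$. By part (iii), no smaller constant can replace $e/(e-1)$ in (7), whatever learner is used. More generally, each line $L\mapsto(Td+L)/(1-e^{-T})$ in (5) touches $\Phi_d$ at $L=(e^T-1-T)d$. Neither of its two coefficients can be lowered without raising the other.

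Parts (i) and (ii) also identify the second-order term, because they differ only by $O(\ln L)$ in the argument of $\Phi_d$. Letting $\epsilon\to0$ first and expanding (1), we obtain

$$
\epsilon M=\begin{cases}d+(1+o(1))\sqrt{2dL},&1\ll L\ll d,\\[2pt] L+(1+o(1))\,d\ln(L/d),&1\ll d\ll L.\end{cases}
$$

**Remark 3 (what is left open).** When both $d$ and $\delta$ stay fixed, we locate the limit points of $\epsilon M$ only between $q_d(\delta)$ and $\Phi_d(L+\ln2)$. We do not know whether deterministic learners need any part of the factor two in Remark 2. The threshold $\epsilon_s$ in Theorem 3 is very small, and we have not tried to optimize it. ⋆

## 3 Application to Other Learning Problems

Theorem 1 uses nothing about the base rule except its count. Multiclass and partial classes are covered directly, while uncountable domains require a small change to the procedure.

### 3.1 Multiclass learning and partial concept classes

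Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and let $U\subseteq\mathcal X$ be finite. The one-inclusion hypergraph has the restrictions of $\mathcal H$ to $U$ as vertices. For each $x\in U$, every maximal set of vertices that agree outside $x$ is an edge. An orientation selects one vertex in each edge, and so defines a prediction at $x$ from the labels on $U\setminus\{x\}$. The count of this rule is the out-degree of the target's vertex, that is, the number of edges that contain it and select another vertex (see Daniely and Shalev-Shwartz, 2014).

For a partial concept class (Alon et al., 2021), concepts may be undefined at some points, and $P$ is supported where the target is defined. The restrictions to $U$ that are defined everywhere on $U$ form a binary class of no larger VC dimension. The rule of Example 1 can be applied to that class. Assumption 2 thus holds in both of the following cases.

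**Corollary 5.** *Bounds (7) and (8) are achievable for every multiclass problem whose one-inclusion hypergraphs on at most $n$ points have orientations of out-degree at most $d$. They are also achievable for every partial concept class of VC dimension $d$.*

Both families contain $\mathcal T_d$, so the bounds are asymptotically sharp for them too.

### 3.2 Uncountable domains and Support Vector Machines

On an uncountable domain, independent times $u(x)$ would not give a measurable predictor. We therefore draw one time for each cell of a partition chosen from the data.

**Assumption 3 (measurable setting).** Assumption 1 holds with $\mathcal X$ a standard Borel space and $V$ defined by an integral. The functions $f$, $c$ and $(D,x)\mapsto A(D)(x)$ are measurable. ⋆

Fix finite measurable partitions $\Pi_0=\{\mathcal X\},\Pi_1,\Pi_2,\dots$, each refining the previous one, that eventually separate any two points. For finite $D$, let $j(D)$ be the least $j$ for which no cell of $\Pi_j$ contains two points of $D$. We make two changes to the procedure.

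- In Step 2, if $|D_0|\ge2$, select measurably two points of $D_0$ that share a cell of $\Pi_{j(D_0)-1}$ and never delete them. This ensures $j(D_T)=j(D_0)$.
- In Step 3, let $u$ be constant on each cell of $\Pi_{j(D_0)}$. On a cell whose sample point was deleted, $u$ is the deletion time. On every other cell it is a fresh draw from the same density as before.

**Theorem 6.** *Under Assumption 3, the modified procedure returns a measurable predictor that satisfies (3) and (4) with $k^*+2$ in place of $k^*$.*

**Proof.** See Appendix D. ∎

By (5) and (6), $\Phi_{d+2}(L+\ln2)/\Phi_d(L)\to1$ as $d+L\to\infty$. Hence Theorem 4(iii) remains true for classes on standard Borel spaces, under the usual proviso that the one-inclusion rule is measurable.

We return to Example 2, with instances in a separable Hilbert space and labels $y_i=\pm1$. Put $z_i=y_ix_i$. The rule returns the vector $w$ of least norm with $\langle w,z_i\rangle\ge1$ for all $i$. The optimality conditions give $w=\sum_i\alpha_iz_i$ with $\alpha_i\ge0$ and $\sum_i\alpha_i=\|w\|^2\le\gamma^{-2}$.

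The bound on the count is classical (see Jaakkola and Haussler, 1999), and we recall the reason. Let $w_{-i}$ be the solution without example $i$. The vectors $w_{-i}$ and $w$ are the projections of $0$ and $\alpha_iz_i$, respectively, onto the set defined by the other constraints. Thus $\|w-w_{-i}\|\le\alpha_iR$. A leave-one-out error at $i$ forces $1\le\langle w-w_{-i},z_i\rangle\le\alpha_iR^2$, and summing gives $K\le R^2/\gamma^2$.

**Corollary 7 (Large-margin classification).** *In the setting of Example 2, let $k=R^2/\gamma^2+2$. The modified procedure, with the SVM as base rule and $T=\ln(\Phi_k(\ln(2/\delta))/k)$, satisfies*

$$
V(\hat h)\le\frac{k+\sqrt{2k\ln(2/\delta)}+\ln(2/\delta)}n
$$

*with probability at least $1-\delta$.*

This bound concerns $\hat h$, which is in general not a single halfspace.

## 4 Numerical Example

Table 1 evaluates the bounds on $\epsilon M$ at $\delta=10^{-3}$. The first row is a lower bound in the limit $\epsilon\to0$. The other two are upper bounds for every $\epsilon$, up to rounding of the sample size.

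| $d$ | 1 | 10 | 50 | 100 | 500 |
|---|---|---|---|---|---|
| lower bound $q_d(\delta)$ | 6.9 | 22.6 | 74.7 | 133.7 | 571.9 |
| upper bound $\Phi_d(\ln(2/\delta))$ | 11.0 | 27.9 | 82.9 | 144.3 | 592.4 |
| earlier upper bound (2) | 83 | 170 | 556 | 1038 | 4894 |

*Table 1: Bounds on $\epsilon M(d,\epsilon,\delta)$ for $\delta=10^{-3}$.*

At $d=100$ the two new bounds differ by 8%. For this dimension, the procedure with $T\approx0.37$ reaches error $0.01$ from 14,430 examples, whereas (2) asks for more than 100,000.

## Appendix A. Proof of Theorem 1

Put $\theta=1-e^{-T}$ and $\lambda_x=nP(x)$. Inequality (4) follows from (3) by Markov's inequality.

*Poisson sample size.* A Poisson variable with integer mean $n$ is at most $n$ with probability at least $1/2$ (Teicher, 1955). It is therefore enough to prove (3) with right-hand side 1 when $N$ is an unconditioned Poisson variable and the data sequence is infinite. In that case $D_0$ is finite, and the indicators $I_x=\mathbf 1\{x\in D_0\}$ are independent, with $\mathbb P\{I_x=0\}=e^{-\lambda_x}$.

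*Change of measure.* Given $D_0$, the trajectory that deletes $v_1,\dots,v_r$ at times $t_1<\dots<t_r$ has density

$$
\prod_{i=1}^r\big(1-\ell(D_{t_i},v_i)\big)\,\exp\Big\{-\int_0^T\big(|D_t|-K(D_t)\big)\,dt\Big\}.
$$

Here $D_{t_i}$ is the set just after the deletion of $v_i$. Consider the *reference chain*, which deletes every point at rate one. Its density is $\exp\{-\int_0^T|D_t|\,dt\}$. The likelihood ratio is therefore

$$
e^{Tk^*}\prod_{i=1}^r\big(1-\ell(D_{t_i},v_i)\big). \tag{10}
$$

The reference chain and the times of Step 3 can be generated together. Mark each point of $\mathcal X$ independently with probability $e^{-T}$, and let $C$ be the set of marked points of $D_0$. Draw independent times $u(x)$ with density $e^{-t}/\theta$ on $[0,T]$ for *all* $x\in\mathcal X$, and set

$$
D_t=C\cup\{x\notin C:\ I_x=1,\ u(x)>t\}. \tag{11}
$$

Write $\mathbb E_0$ for expectation in this experiment. For $x\notin C$, define

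$$
\ell_x:=\ell(D_{u(x)},x),\qquad Z_x:=I_x(1-\ell_x)+(1-I_x)\,e^{\theta\lambda_x\ell_x}.
$$

Since $nV(\hat h)=\sum_{x\notin D_0}\lambda_x\ell_x$, formula (10) gives

$$
\mathbb E\,e^{\theta nV(\hat h)-Tk^*}=\mathbb E_0\prod_{x\notin C}Z_x. \tag{12}
$$

*A supermartingale.* Condition on $C$ and on all the times, which are almost surely distinct. The indicators $I_x$, $x\notin C$, remain independent, and the odds in favour of $I_x=1$ are

$$
o_x=\frac{\theta(1-e^{-\lambda_x})}{e^{-\lambda_x}}=\theta(e^{\lambda_x}-1).
$$

By (11), $\ell_x$ depends only on those $I_y$ with $u(y)>u(x)$.

Let $F\subseteq\mathcal X\setminus C$ be finite, and condition also on the indicators outside $F$. Reveal those in $F$ in decreasing order of $u$. When $x$ is reached, $\ell_x$ and the factors $Z_y$ of the points already revealed are determined. Because $\theta\ell_x\in[0,1]$, convexity gives

$$
e^{\theta\lambda_x\ell_x}\le1+\theta\ell_x(e^{\lambda_x}-1)=1+o_x\ell_x .
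$$

The conditional mean of $Z_x$ is thus

$$
\frac{o_x(1-\ell_x)+e^{\theta\lambda_x\ell_x}}{1+o_x}\le1. \tag{13}
$$

It follows that $\prod_{x\in F}Z_x$ has conditional mean at most one. As $F$ increases to $\mathcal X\setminus C$, these products converge to the product in (12). Fatou's lemma completes the proof. ∎

## Appendix B. Proof of Theorem 3

*Construction.* Put

$$
m=s^2,\qquad b=1+\lceil6s^2e^{8m}\rceil,\qquad\epsilon_s=\tfrac14b^{-m},\qquad p=\frac\epsilon{(s-1)d}.
$$

Give mass $p$ to each node $(j,v)$ for which $v$ is a word of length $1,\dots,m$ over $\{1,\dots,b\}$. These nodes have total mass at most $2b^mdp\le1/2$. Put the remaining mass on $\ast$. Note that

$$
np\le2,\qquad dmp\le1/4. \tag{14}
$$

Draw $w_1,\dots,w_d$ independently and uniformly from $\{1,\dots,b\}^m$, independently of the unlabelled sample. It suffices to prove (9) for the random target $f_w$.

Call a node *empty* if no sample point falls on it. Let $t_j$ be the depth of the deepest nonempty node on the path $w_j$, with $t_j=0$ if there is none. Put $G_j=m-t_j$ and $G=\sum_jG_j$. We show that $G$ is large with the required probability, and then that the learner makes almost $G$ mistakes.

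*Many positive nodes are unseen.* Fix $w$. Inspect the first path from its leaf upwards until a nonempty node is found or the path is exhausted, and do the same for each of the other paths. This first phase finds exactly $G$ empty nodes and at most $d$ nonempty ones. Afterwards, inspect the remaining positive nodes in a fixed order.

The occupation numbers of the $dm$ positive nodes are exchangeable, and each next node is chosen using only the numbers already seen. The inspected sequence therefore has the same law as under a fixed order. Since $(s+1)d\le dm$, the number $B$ of sample points on the first $(s+1)d$ inspected nodes is well defined, and

$$
B\sim\mathrm{Bin}\big(n,(s+1)dp\big)=\mathrm{Bin}\Big(n,\frac{s+1}{s-1}\,\epsilon\Big).
$$

Suppose that $G<sd$. Then the first phase inspects fewer than $(s+1)d$ nodes, and fewer than $sd/m=d/s$ paths are entirely empty. Every other path contributes a nonempty node, so $B>(1-1/s)d$. Hence

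$$
\mathbb P\{G\ge sd\}\ge\mathbb P\{B\le(1-1/s)d\}. \tag{15}
$$

*There are many alternative continuations.* Let $G_j\ge1$. For $a\in\{1,\dots,b\}$, replace letter number $t_j+1$ of $w_j$ by $a$, and let $U_{j,a}$ be the set of the last $G_j$ nodes of the resulting path. These $b$ sets are disjoint. The one given by the true letter $a_j$ is empty and positive, and the others are negative. Let $S_j$ be the set of letters $a$ for which every node of $U_{j,a}$ is empty.

Condition on $w$ and on the indices and values of the sample points that fall on positive nodes. This determines $G_1,\dots,G_d$. The other sample points are i.i.d., and by (14) each falls in a given $U_{j,a}$, $a\ne a_j$, with probability at most $2mp\le1/2$. That set is therefore empty with probability at least

$$
(1-2mp)^n\ge e^{-4mpn}\ge e^{-8m}.
$$

So $|S_j|-1$ has conditional mean $\mu\ge6s^2$. Its variance is at most $\mu$, since the events that two disjoint sets are empty are negatively correlated. By Chebyshev's inequality, $|S_j|-1<\mu/2$ with probability at most $4/\mu$. The conditional mean of $1/|S_j|$ is then at most $4/\mu+2/\mu$, and consequently

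$$
\mathbb E\big[1/|S_j|\ \big|\ G_1,\dots,G_d\big]\le s^{-2}. \tag{16}
$$

*The learner rarely finds the true continuation.* Reveal to the learner the unlabelled sample, the numbers $t_j$, and all letters of the words $w_j$ except the letters $a_j$. This determines the labels of the sample and the sets $U_{j,a}$ and $S_j$. The targets compatible with this information are exactly those with $a_j\in S_j$ for each $j$ with $G_j\ge1$. Hence $a_j$ is conditionally uniform on $S_j$, also given the learner's internal randomness.

Let $N_{j,a}$ be the number of nodes of $U_{j,a}$ that the learner labels 1. Its number of mistakes on $\bigcup_aU_{j,a}$ is

$$
G_j-N_{j,a_j}+\sum_{a\ne a_j}N_{j,a}.
$$

This is at least $G_j$ unless $N_{j,a_j}>\frac12\sum_aN_{j,a}$. Let $J_j$ indicate the latter event, with $J_j=0$ if $G_j=0$. At most one letter can hold a strict majority, so $J_j$ has conditional mean at most $1/|S_j|$. By (16), $\mathbb E[J_j\mid G_1,\dots,G_d]\le s^{-2}$.

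Now condition on values of $G_1,\dots,G_d$ with $G\ge sd$. By Markov's inequality, $\sum_jG_jJ_j<G/s$ with probability at least $1-1/s$. In that event,

$$
V\ge p\sum_jG_j(1-J_j)>p\Big(1-\frac1s\Big)sd=\epsilon .
$$

Together with (15), this proves (9). ∎

## Appendix C. Proof of Theorem 4

A learner can ignore examples, so failure of all learners at sample size $n$ implies $M>n$.

*Part (i).* Apply (8) to the rule of Example 1.

*Part (ii).* Let $Q(x)=\mathbb P\{\mathrm{Poisson}(x)\le d-1\}$ and fix $0<x<q_d(\delta)$. Choose $s\ge\max\{2,d,x\}$ so large that $(1-1/s)\,Q\big(\frac{s+1}{s-1}x\big)>\delta$. Take $n=\lfloor x/\epsilon\rfloor$ in Theorem 3. Since $d-1\le(1-1/s)d<d$, the Poisson limit theorem shows that the right-hand side of (9) exceeds $\delta$ for all small $\epsilon$. Thus $\liminf\epsilon M\ge x$, which proves the first claim.

For the second claim, let $\psi(t)=t-d-d\ln(t/d)$. The bound $d!\le e\,d^{d+1/2}e^{-d}$ gives

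$$
Q(x)=\int_x^\infty\frac{t^{d-1}e^{-t}}{(d-1)!}\,dt\ \ge\ \int_x^\infty\frac{\sqrt d}{e\,t}\,e^{-\psi(t)}\,dt .
$$

Take $x=\Phi_d(\Lambda)$ with $\Lambda\ge0$, and substitute $v=\psi(t)$, for which $\psi'(t)=(t-d)/t$. By (6), $t-d\le\sqrt d\,(\sqrt{2v}+v)\le\sqrt d\,(2v+\frac12)$. Jensen's inequality then yields

$$
Q(\Phi_d(\Lambda))\ge\frac1e\int_\Lambda^\infty\frac{e^{-v}}{2v+\frac12}\,dv\ge\frac{e^{-\Lambda}}{e\,(2\Lambda+\frac52)}\ge\frac{e^{-\Lambda}}{7(\Lambda+1)} .
$$

For $\Lambda=L-\ln(7L+7)$ the last expression is at least $\delta$, so $q_d(\delta)\ge\Phi_d(\Lambda)$.

*Part (iii), upper bound.* By concavity and (6),

$$
\Phi_d(L+\ln2)-\Phi_d(L)\le\Phi_d(\ln2)-d\le\sqrt{2d\ln2}+\ln2=o(d+L).
$$

Since $\Phi_d(L)\ge d+L$, part (i) shows that the upper limit of the ratio is at most one.

*Part (iii), lower bound.* Passing to subsequences, we may assume that $L/d\to\rho\in[0,\infty]$.

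Suppose that $\rho=\infty$. Then $L\to\infty$ and $\Phi_d(L)/L\to1$. Put mass $\epsilon'>\epsilon$ on the node $(1,1)$ and the rest on $\ast$, and consider two targets that differ at that node. If the node is not sampled, the data are the same for both. For one of them, the learner therefore fails with probability at least $\frac12(1-\epsilon')^n$. Letting $\epsilon'\downarrow\epsilon$ gives

$$
M\ge\frac{L-\ln2}{-\ln(1-\epsilon)}=(1+o(1))\frac L\epsilon .
$$

Suppose now that $\rho<\infty$. Then $d\to\infty$ and $\Phi_d(L)/d\to\Phi_1(\rho)$. Fix $0<y<\Phi_1(\rho)$ and let $n=\lfloor yd/\epsilon\rfloor$. It suffices to find a fixed $s\ge\max\{3,y\}$ for which the right-hand side of (9) eventually exceeds $\delta$. Write

$$
a=1-\frac1s,\qquad y'=\frac{s+1}{s-1}\,y,\qquad\epsilon'=\frac{s+1}{s-1}\,\epsilon,\qquad B\sim\mathrm{Bin}(n,\epsilon').
$$

If $\rho=0$, then $y<1$, and we choose $s$ so that $y'<a$. The mean and variance of $B$ are at most $y'd$, so $\mathbb P\{B\le ad\}\to1$. The right-hand side of (9) tends to $a>1/2\ge\delta$.

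If $\rho>0$, we may take $y>1$, so that $y-1-\ln y<\rho$. With $k=\lfloor ad\rfloor$,

$$
\mathbb P\{B\le ad\}\ge\mathbb P\{B=k\}\ge\frac{((n-k)\epsilon')^k}{k!}\,(1-\epsilon')^n=\exp\Big\{-d\Big(y'-a-a\ln\frac{y'}a+o(1)\Big)\Big\},
$$

where we used Stirling's formula and $\epsilon\to0$. As $s\to\infty$, the quantity $y'-a-a\ln(y'/a)$ tends to $y-1-\ln y$. It is therefore below $\rho$ for some fixed $s$. Since $\delta=e^{-d(\rho+o(1))}$, the claim follows. ∎

## Appendix D. Proof of Theorem 6

The predictor is measurable, since off the finite set $D_0$ it agrees on each of finitely many cells with an output of $A$. As in Appendix A, we take $N$ to be an unconditioned Poisson variable and prove the bound with right-hand side 1.

In the reference chain, let $C=D_T$ be the set of surviving points and let $E=\{j(C)=j(D_0)\}$. Every trajectory of the modified chain lies in $E$, and its total deletion rate is at least $|D_t|-K(D_t)-2$. Its likelihood ratio is therefore at most $\mathbf 1_E\,e^{2T}$ times (10).

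Consider now a second experiment. Form $C$ by keeping each point of $D_0$ independently with probability $e^{-T}$. Draw one time for each cell of $\Pi_{j(C)}$, independently with density $e^{-t}/\theta$. Delete each point of $D_0\setminus C$ at the time of its cell.

The event $E$ depends only on $(D_0,C)$, and on $E$ the points of $D_0$ occupy distinct cells. So, on $E$, the second experiment gives the same law of the trajectory and the function $u$ as the reference chain followed by the modified Step 3. Write $\mathbb E_1$ for its expectation and $\ell_x=\ell(D_{u(x)},x)$. Dropping the factor $\mathbf 1_E$, we obtain

$$
\mathbb E\,e^{\theta nV(\hat h)-T(k^*+2)}\le\mathbb E_1\prod_{W\in\Pi_{j(C)}}Z_W,
$$

where

$$
Z_W:=\exp\Big\{\theta n\int_{W\setminus D_0}\ell_x\,P(dx)\Big\}\prod_{x\in W\cap(D_0\setminus C)}(1-\ell_x).
$$

Condition on $C$ and $u$, and let $P'$ be the nonatomic part of $P$. By the thinning property of Poisson processes, $D_0\setminus C$ consists of two independent parts. One is a Poisson process of intensity $\theta nP'$. The other contains each atom $x\notin C$ independently, with odds $o_x$ as in Appendix A.

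Reveal the cells in decreasing order of their times. Before $W$ is revealed, the function $x\mapsto\ell_x$ on $W$ is already determined. Under the Poisson process, the product of $1-\ell_x$ over the points in $W$ has mean $\exp\{-\theta n\int_W\ell_x\,P'(dx)\}$. The nonatomic part of $Z_W$ therefore has conditional mean one. Each atom in $W\setminus C$ contributes an independent factor $Z_x$, whose mean is at most one by (13), and atoms in $C$ contribute the factor one.

By Fatou's lemma over the atoms, $Z_W$ has conditional mean at most one. Iterating over the finitely many cells completes the proof. ∎

## References

I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. The one-inclusion graph algorithm is not always optimal. In *COLT*, 2023a.

I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *FOCS*, 2023b.

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

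A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *COLT*, 2020.

M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19, 2008.

M. C. Campi and S. Garatti. A theory of the risk for optimization with relaxation and its application to support vector machines. *Journal of Machine Learning Research*, 22, 2021.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 1989.

S. Garatti and M. C. Campi. Learning by compression: risk estimates attain the law-of-large-numbers rate. arXiv:2610.13442, 2026.

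S. Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17, 2016.

S. Hanneke and A. Shaeiri. Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478, 2026.

D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

T. Jaakkola and D. Haussler. Probabilistic kernel regression models. In *AISTATS*, 1999.

K. G. Larsen. Bagging is an optimal PAC learner. In *COLT*, 2023.

Y. Li, P. M. Long, and A. Srinivasan. The one-inclusion graph algorithm is near-optimal for the prediction model of learning. *IEEE Transactions on Information Theory*, 47, 2001.

N. Littlestone. From on-line to batch learning. In *COLT*, 1989.

J. Shawe-Taylor, M. Anthony, and N. L. Biggs. Bounding sample size with the Vapnik–Chervonenkis dimension. *Discrete Applied Mathematics*, 42, 1993.

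H. Teicher. An inequality on Poisson probabilities. *Annals of Mathematical Statistics*, 26, 1955.

L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27, 1984.

C. Wu, M. Heidari, A. Grama, and W. Szpankowski. Expected worst case regret via stochastic sequential covering. *Transactions on Machine Learning Research*, 2023.
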